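\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amssymb,mathrsfs,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\mix}{\mathrm{mix}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Generic Identifiability of the Noise]{Generic Identifiability of the Noise in\\ Stochastic Shape Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60H10, 35R30, 62M05}
\maketitle

\begin{abstract}
In stochastic shape analysis, landmarks are carried by a random flow whose spatial correlation has to be inferred from their positions at a single final time.
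We consider $N\ge2$ landmarks in dimension $d\ge2$ and a generic noise made of at least $2dN$ vector fields of a sufficiently high H\"older class.
We prove that the law of the final positions determines the covariance of the noise up to a constant factor, among all non-degenerate noises of that class.
The initial law, the momenta, the landmark kernel and the elapsed time may all be unknown.
Two landmarks suffice when the competing noise has finitely many fields, and three suffice in general.
Generic means residual, or almost sure after a Mat\'ern perturbation of any smoother noise; in the latter case we also obtain a pointwise H\"older stability estimate.
For landmarks without momentum that start from a fixed template, the template and the product of time and covariance are determined as well, the two-landmark result extends to generic finite families of $C^\infty$ fields, and a single landmark never suffices.
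The proof reads the covariance off the mixed high-frequency components of the density, using the matrix rank for two landmarks and the slice rank for three.
\end{abstract}

\section{Introduction}

This work asks whether the noise of a stochastic shape model can be recovered from the shapes that it produces.
In Large Deformation Diffeomorphic Metric Mapping (LDDMM), shapes are moved by flows of diffeomorphisms.
Arnaudon, Holm and Sommer \cite{AHS19}, building on \cite{Hol15}, account for the variability of a population by adding spatially correlated transport noise to these flows.
For $N$ landmarks with positions $q_i\in\R^d$ and momenta $p_i\in\R^d$, their model is
\begin{align}\label{sde}
\begin{split}
 dq_i&=\frac{\partial h}{\partial p_i}\,dt+\sum_{l=1}^J\sigma_l(q_i)\circ dW^l_t\,,\\
 dp_i&=-\frac{\partial h}{\partial q_i}\,dt-\sum_{l=1}^J D\sigma_l(q_i)^Tp_i\circ dW^l_t\,,
\end{split}
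\end{align}
where $h=\frac12\sum_{i,k}K(q_i-q_k)\,p_i\cdot p_k$ and the $W^l$ are independent Wiener processes.
The object of interest is the covariance
\begin{align}\label{Gamma}
 \Gamma(x,y)=\sum_{l=1}^J\sigma_l(x)\sigma_l(y)^T\,,
\end{align}
which describes where the shapes vary and which of their parts vary together.
Each individual is seen once, so the data are samples of $q(T)$. The paths and the momenta are hidden.

Several algorithms estimate parameters of $\Gamma$ from such data, by matching moments or by sampling diffusion bridges \cite{AHPS17,AHS19,AMSS22,BYS+24}; see \cite{SYB25} for a survey.
To our knowledge, none of these works shows that the law of $q(T)$ determines the noise.
The experiments of \cite{AHS19} indicate that the question is delicate: with one landmark the final moments are matched while the noise is not recovered, and the recovery improves as landmarks are added.
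A Brownian flow is known to be determined by its two-point motion \cite{Bax84,Kun90}, but that argument uses all starting points and arbitrarily short times.

We show that one time and very few landmarks are generically enough, with no parametric assumption.
Let $d\ge2$ and $N\ge2$, and take a generic noise with $J\ge2dN$ fields of class $C^s$, where $s>d+N+3$ is not an integer.
Theorem~\ref{thm:main} states that any non-degenerate $C^s$ noise giving the same law of final positions has covariance $c\,\Gamma$ for a constant $c>0$.
The two models may have different initial laws, kernels and final times.
If $N=2$, the competing noise must have finitely many fields, as in \cite{AHS19}. If $N\ge3$, it may have infinitely many.
The theorem applies almost surely to an arbitrarily small Mat\'ern perturbation of any smoother noise, and there the recovery is pointwise H\"older stable (Theorem~\ref{thm:stable}).
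When the momenta vanish and the landmarks start from a fixed template, we also recover the template and $T\Gamma$.
In that setting two landmarks suffice for generic finite families of $C^\infty$ fields (Theorem~\ref{thm:smooth}), and one landmark suffices for no non-degenerate noise (Theorem~\ref{thm:one}).

The mechanism is local.
The density $\rho$ of $q(T)$ inherits the fine structure of the noise fields.
Consider the part of $\rho$ that oscillates rapidly in the positions of two landmarks at once, with frequencies $\xi_1$ and $\xi_2$.
At high frequency the time derivative and the Hamiltonian drift are negligible, and the Fokker-Planck equation takes the form
\begin{align}\label{idea}
 Q(\xi_1,\xi_2)\,\hat\rho(\xi_1,\xi_2)\approx\sum_{a=1}^r f_a(\xi_1)\,g_a(\xi_2)\,.
\end{align}
Here $Q$ is the quadratic form given by the values of $\Gamma$ at the two landmarks.
The functions $f_a,g_a$ are unknown, but their number is bounded.
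A second model with the same density gives a second such relation, with a form $Q'$.
For generic noise this forces $Q'/Q$ to be a kernel of finite rank, which is possible only if $Q'$ is a multiple of $Q$.
With infinitely many fields the sum in \eqref{idea} is infinite.
However, the noise couples landmarks only in pairs, so the corresponding relation for three landmarks still has bounded slice rank in the sense of Tao \cite{Tao16}.

The closest identifiability results that we know use other data or smaller models.
Drift and diffusion have been recovered from marginals at several times for linear and for gradient systems \cite{GJR+26,GJL+25}; see also \cite{Ide26}.
Nickl \cite{Nic24} recovers a scalar diffusivity from a whole transition operator.
Schlicke \cite{Sch26} generically identifies the finitely many parameters of a linear reaction-diffusion system, up to scale, from the second-order statistics of one snapshot.
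Parabolic inverse problems with final data and a known initial state are studied in \cite{Isa91,CY96}.
Our method has several antecedents.
Fine-scale structure reveals a deformation in \cite{AC09}, interacting singularities reveal a metric in \cite{KLU18}, and mixed regularity for many-body equations was developed in \cite{Yse04}.

\subsection*{Plan of this work}

Section~\ref{sec:model} describes the model and states the results.
The precise form of \eqref{idea} is derived in section~\ref{sec:FP} and used in section~\ref{sec:ident} to prove uniqueness and stability.
Section~\ref{sec:smooth} treats smooth noise fields and section~\ref{sec:one} a single landmark.
Two technical proofs are given in the appendices.

\section{The Inverse Problem for Stochastic Landmarks}\label{sec:model}

\subsection{The Model}

Throughout, $d\ge2$, and $s>d+N+3$ is not an integer.
We write $C^s$ for the H\"older space with its global norm, and $M$ for constants that may change from line to line.
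Let $\mathcal M\subset(\R^d)^N$ be the connected open set of configurations of $N$ distinct points.

A \emph{noise of class $C^s$} is a family $\sigma=(\sigma_l)$ of $J\le\infty$ vector fields on $\R^d$ with
\[
 \|\sigma\|_s^2:=\sum_l\|\sigma_l\|_{C^s}^2<\infty\,.
\]
We regard $\sigma(x)$ as an element of $\R^d\otimes\mathcal H$, where $\mathcal H$ is $\R^J$ or $\ell^2$.
The noise is \emph{non-degenerate at} $q$ if the $dN\times dN$ matrix $A(q)=(\Gamma(q_i,q_k))_{i,k}$ is invertible.
This is the surjectivity condition used for bridge sampling in \cite{AHS19}.
The noise is \emph{non-degenerate} if this holds at every $q\in\mathcal M$.

A \emph{model} consists of a noise, a kernel, an initial law and a time $T>0$.
The kernel $K$ is a real even Schwartz function with $\hat K\ge0$ and $\hat K(0)>0$, for example a Gaussian.
The initial state is independent of the $W^l$, with $q(0)\in\mathcal M$ and with all moments of $p(0)$ finite.
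The \emph{final law} is the law of $q(T)$ under \eqref{sde}, and $\rho$ denotes its density where one exists.
The model is \emph{passive} if $p(0)=0$, and it \emph{starts from a template} if $q(0)=q_0$ is deterministic.
Primes refer to a second model with the same $N$.

We use two notions of genericity.
The first is Baire category in the Banach space $\mathcal X^s$, the closure in $\|\cdot\|_s$ of the noises with $J$ fields that are smooth, compactly supported and all but finitely many zero.
The second is probabilistic. A \emph{Mat\'ern perturbation} is a random noise
\begin{align}\label{matern}
 \sigma_l(x)=\bar\sigma_l(x)+\lambda_l\,e^{-|x|^2}Z_l(x)\,,
\end{align}
where $\|\bar\sigma\|_{s+1}<\infty$ and the $\lambda_l>0$ are square summable.
The components of the $Z_l$ are independent centred stationary Gaussian fields with spectral density $(1+|\xi|^2)^{-\nu-d/2}$, where $s<\nu<s+\frac13$.

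\subsection{Statement of the Results}

\begin{theorem}\label{thm:main}
Let $N\ge2$ and $2dN\le J\le\infty$.
There is a set $\mathcal R$ of non-degenerate $C^s$ noises with $J$ fields that has the following properties.
\begin{enumerate}[(a)]
\item The set $\mathcal R$ contains a residual subset of $\mathcal X^s$, and every Mat\'ern perturbation lies in $\mathcal R$ almost surely.
\item Consider a model with noise $\sigma\in\mathcal R$, and a second model whose noise is of class $C^s$ and non-degenerate on a dense subset of $\mathcal M$. If $N=2$, assume that $J'<\infty$. If the two final laws agree, then
\[
 \Gamma'=c\,\Gamma\quad\text{on }\R^d\times\R^d
\]
for a constant $c>0$.
\item If, in addition, both models are passive and start from templates, then $q_0'=q_0$ and $T'\Gamma'=T\Gamma$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:stable}
Let $N\ge2$, $J\ge2dN$, and let $\sigma$ be a Mat\'ern perturbation.
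Almost surely, the following holds for every model with noise $\sigma$.
Let $q^*\in\mathcal M$ be a rational point with $\rho(q^*)>0$, and let $B\subset\mathcal M$ be a closed ball centred at $q^*$.
Let $n\in\{2,3\}$ with $n\le N$, and let $0<\theta<1-n\nu/(ns+1)$.
Consider a second model whose noise is of class $C^s$ and non-degenerate on $B$, and assume $J,J'<\infty$ if $n=2$. Then
\[
 \min_{c\in\R}\ \max_{i,k\le n}\big|\Gamma'(q_i^*,q_k^*)-c\,\Gamma(q_i^*,q_k^*)\big|\le M\,\|\rho-\rho'\|_{L^\infty(B)}^{\theta}\,.
\]
The constant depends on the second model only through $K'$ and upper bounds for $\|\sigma'\|_s$, $T'$, $1/T'$, $|A'(q^*)^{-1}|$, the moments of $p'(0)$ and, if $n=2$, $J'$.
\end{theorem}

Let $C_b^k$, $k\le\infty$, be the space of functions whose derivatives up to order $k$ are continuous and bounded.

\begin{theorem}\label{thm:smooth}
Let $N=2$ and $4d\le J<\infty$.
For $\sigma$ in a residual subset of $C_b^\infty(\R^d,\R^d)^J$, the following holds.
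Consider two passive models that start from templates.
Let the first have noise $\sigma$, and let the second have finitely many $C_b^{d+6}$ fields and be non-degenerate on a dense set.
If the final laws agree, then $q_0'=q_0$ and $T'\Gamma'=T\Gamma$.
\end{theorem}

\begin{theorem}\label{thm:one}
Let $N=1$, and consider a passive model that starts from a template and has a non-degenerate noise of class $C^s$.
There is a non-degenerate $C^s$ noise with the same number of fields that gives the same final law, from the same template and at the same time, and whose covariance is not a multiple of $\Gamma$.
\end{theorem}

\begin{remark}[What cannot be removed]
Replacing $(\sigma,K,T)$ by $(\sqrt c\,\sigma,cK,T/c)$ is a change of time, so the constant $c$ in Theorem~\ref{thm:main}(b) is unavoidable.
Some restriction on $\sigma$ is also needed there.
Let $\pi$ be the probability density proportional to $(1+|x|^2)^{-d}$, and take fields with $\dv(\pi\sigma_l)=0$.
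Passive landmarks with initial law $\pi^{\otimes N}$ then have final law $\pi^{\otimes N}$, whatever these fields are and however large $N$ is.
\end{remark}

\begin{remark}[Unlabelled landmarks]
The system \eqref{sde} commutes with permutations of the labels, and the initial law in Theorem~\ref{thm:main}(b) is arbitrary.
The conclusion of (b) therefore holds when only the unordered set $\{q_1(T),\dots,q_N(T)\}$ is observed.
\end{remark}

\subsection{Existence and Support}

As in \cite{Via13}, we control the dynamics through the energy.

\begin{lemma}\label{lem:basic}
The solution of \eqref{sde} exists for all times, and $q(t)\in\mathcal M$.
For compact $B\subset\mathcal M$ and $n\ge0$, the expectation $\E[|p(t)|^n;\,q(t)\in B]$ is locally bounded in $t$.
If the noise is non-degenerate, the final law has full support.
\end{lemma}

\begin{proof}
Let $m=\sum_ip_i\delta_{q_i}$, so that $2h=(2\pi)^{-d}\int\hat K|\hat m|^2$.
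We use the Tur\'an--Nazarov inequality \cite{Naz94}: if $f$ is a sum of $N$ exponentials with real frequencies, $I$ is an interval and $E\subset I$ has positive measure, then
\[
 \sup_I|f|\le\big(M|I|/|E|\big)^{N-1}\sup_E|f|
\]
with an absolute constant $M$.
Take a ball $B_0$ about the origin on which $\hat K$ is bounded below.
On half of its volume, $|\hat m|\le M\sqrt h$.
By polar coordinates, through each point of $B_0$ there is a line that meets this half in a length bounded below.
Hence $|\hat m|\le M\sqrt h$ on all of $B_0$.
Lines through the origin then give $|\hat m(\xi)|\le M(1+|\xi|)^{N-1}\sqrt h$, so that
\begin{align}\label{mh}
 \|m\|_{H^{-r}}\le M\sqrt h\,,\qquad r=N+\lfloor d/2\rfloor\,,
\end{align}
uniformly in the positions.

The generator of \eqref{sde} is $\mathscr L=X_h+\frac12\sum_lX_{\phi_l}^2$, where $X_f$ is the Hamiltonian vector field of $f$ and $\phi_l=\sum_ip_i\cdot\sigma_l(q_i)$.
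Along $X_{\phi_l}$ we have $\dot m=\Lambda^*m$, where $\Lambda f=Df\,\sigma_l-D\sigma_l\,f$. Thus
\[
 X_{\phi_l}h=\langle\Lambda^*m,K*m\rangle\,,\qquad
 X_{\phi_l}^2h=\langle\Lambda^{*2}m,K*m\rangle+\langle\Lambda^*m,K*\Lambda^*m\rangle\,.
\]
Since $s>r+2$ and $K$ is smoothing, \eqref{mh} bounds these by $M\|\sigma_l\|_{C^s}h$ and $M\|\sigma_l\|_{C^s}^2h$.
Therefore $\mathscr L(1+h)^n\le M_n(1+h)^n$, so the energy does not explode and its moments are locally bounded in time.
The velocity $K*m$ has $C^1$ norm at most $M\sqrt h$.
While $h$ is bounded, the processes $q_i$, $\log(1+|p|^2)$ and $\log|q_i-q_k|$ thus have bounded It\^o coefficients.
This excludes explosion and collision.
On $B$ the matrix $(K(q_i-q_k))$ is uniformly positive definite, so $|p|^2\le Mh$ there.

For the last claim, add $a\,\delta^{-1}(t-T+\delta)^+$ to one of the $W^l$, with $a\in\R$.
By the Cameron--Martin theorem, the support of the final law is unchanged.
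Rescaled to unit length, the equation on $[T-\delta,T]$ is the flow of $aX_{\phi_l}$, perturbed by a drift of size $\delta$ and a noise of size $\sqrt\delta$.
As $\delta\to0$, the final position converges in probability to the image of $q(T)$ under the time-$a$ flow of $\sigma_l$.
So the support is invariant under the flows of all the $\sigma_l$.
By non-degeneracy these flows act transitively on $\mathcal M$.
\end{proof}

\section{The Fokker-Planck Equation at Small Scales}\label{sec:FP}

We first show that the density has $s$ derivatives in each landmark simultaneously.
We then magnify it about a configuration and find the equation that it satisfies there.

\subsection{Mixed Regularity}

Let $\Delta_{j_i}$, $j_i\ge0$, be the Littlewood--Paley projections in the variable $q_i$.
For $\mathbf r\in\R^N$, let $\mathcal C^{\mathbf r}$ be the space with norm
\[
 \|f\|_{\mathbf r}=\sup_{\mathbf j}\,2^{\mathbf r\cdot\mathbf j}\,\|\Delta_{j_1}\cdots\Delta_{j_N}f\|_{L^\infty}\,.
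\]
We write $\mathcal C^r_\mix$ when all exponents equal $r$, and $\mathbf e_i$ for the unit vectors of $\R^N$.
If all exponents are positive, the elements of $\mathcal C^{\mathbf r}$ are continuous and any of their variables can be frozen.
The gradient $\nabla_i$ in $q_i$ maps $\mathcal C^{\mathbf r}$ to $\mathcal C^{\mathbf r-\mathbf e_i}$. Moreover,
\begin{align}\label{product}
 \|a(q_i)f\|_{\mathbf r}\le M\|a\|_{C^\vartheta}\|f\|_{\mathbf r}\qquad\text{if }-\vartheta<r_i\le\vartheta\,.
\end{align}
This is the usual product estimate in H\"older--Zygmund spaces \cite[Ch.~2]{BCD11}, applied in $q_i$ after projecting and freezing the other variables.
A smooth compactly supported function of all the variables is a rapidly convergent superposition of exponentials, so it multiplies every $\mathcal C^{\mathbf r}$ into itself.

A \emph{landmark operator of class $s$} is an operator
\begin{align}\label{P}
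 \mathcal P=\sum_iL_i+\sum_{i<k}\sum_lY_{l,i}Y_{l,k}\,,
\end{align}
where $L_i$ and $Y_{l,i}$ are differential operators in $q_i$ alone, of orders two and one.
They may have matrix coefficients, but their principal parts are scalar.
A coefficient that is $j$ orders below the top is required to be $C^{s-j}$, and the norms of the coefficients of $Y_{l,i}$ are square summable in $l$.

Consider the conditional moments $u^{(n)}_t(dq)=\E[p(t)^{\otimes n};\,q(t)\in dq]$.
By Lemma~\ref{lem:basic}, they are measures on $\mathcal M$ that depend weakly continuously on $t$.
The field $X_{\phi_l}$ preserves the degree of a homogeneous polynomial in $p$, while $X_h$ raises it by one. It\^o's formula therefore gives
\begin{align}\label{hierarchy}
 \partial_tu^{(n)}=\mathcal P^{(n)}u^{(n)}+\mathcal D^{(n)}u^{(n+1)}\,,
\end{align}
where $\mathcal D^{(n)}$ is of first order with smooth coefficients and $\mathcal P^{(n)}=\frac12\sum_l(\sum_iY_{l,i})^2$.
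Here $Y_{l,i}$ is $\sigma_l(q_i)\cdot\nabla_i$ plus a matrix that is linear in $D\sigma_l(q_i)$.
So $\mathcal P^{(n)}$ is a landmark operator of class $s$ with principal part $\frac12A(q):\nabla^2$.

\begin{proposition}\label{prop:reg}
Let $s>d+4$.
Suppose that weakly continuous families of measures solve \eqref{hierarchy} near $(T,q^*)$.
Assume that the $\mathcal D^{(n)}$ are smooth and of first order, and that the $\mathcal P^{(n)}$ are landmark operators of class $s$ with a common principal part, elliptic at $q^*$.
Then $\partial_t^ju^{(n)}|_{t=T}$ belongs to $\mathcal C^s_\mix$ near $q^*$, for all $j$ and $n$.
\end{proposition}

The proof is in Appendix~\ref{app:reg}.
For $n=0$, equation \eqref{hierarchy} at time $T$ reads
\begin{align}\label{FP}
 \frac12\sum_lX_l(X_l\rho)=\partial_t\rho+\sum_i\dv_iF_i\,,\qquad X_lf:=\sum_i\dv_i\big(\sigma_l(q_i)f\big)\,,
\end{align}
where $F_i=\sum_kK(q_i-q_k)\,\E[p_k;\,q\in\cdot\,]$.
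Near each non-degenerate point, $\rho$, $\partial_t\rho$ and $F_i$ all lie in $\mathcal C^s_\mix$.

\subsection{Magnifying the Density}

Fix $q^*\in\mathcal M$, and let $\Omega\subset\R^d$ be the open ball of radius $\frac12$ about the first basis vector $e_1$.
Let $S\subset\{1,\dots,N\}$, and let $f$ be a continuous function near $q^*$, extended by a cutoff.
We define $[f]_S\in\mathcal D'(\Omega^S)$ as the restriction to $\Omega^S$ of the Fourier transform of
\[
 (y_i)_{i\in S}\mapsto f(q^*+\eps y)\,,\qquad y_i=0\ \text{ for }i\notin S\,.
\]
In particular $[f]_\emptyset=f(q^*)$.
For a function $a$ on $\R^d$, we likewise write $[a]_x$ for the Fourier transform of $a(x+\eps\,\cdot)$ on $\Omega$, and $[a]_i$ when $x=q_i^*$.

A family of distributions is $O(\eps^r)$ if it is bounded after division by $\eps^r$, as $\eps\to0$.
By the Banach--Steinhaus and kernel theorems, boundedness and convergence may be checked on tensor products of test functions.
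Changing the cutoff changes $[f]_S$ by $O(\eps^r)$ for every $r$.
Polynomials do not contribute, since $0\notin\overline\Omega$, and $[\nabla_if]_S=\ii\eps^{-1}\xi_i[f]_S$ for $i\in S$.

\begin{lemma}\label{lem:leibniz}
Let $f\in\mathcal C^{\mathbf r}$ with non-integer exponents $r_i>1$, and put $r_S=\sum_{i\in S}r_i$.
Then $[f]_S=O(\eps^{r_S})$. If $i\in S$ and $a\in C^{r_i}$, then
\[
 [a(q_i)f]_S=a(q_i^*)[f]_S+[a]_i\otimes[f]_{S\setminus i}+O(\eps^{r_S+1})\,.
\]
The bounds are proportional to the norms of $f$ and $a$.
\end{lemma}

\begin{proof}
Testing $[f]_S$ amounts to integrating $f$ against a function with bounded $L^1$ norm and with frequencies of size $1/\eps$ in each variable of $S$. This gives the first claim.
For the second, test in the variables of $S\setminus i$ and freeze those outside $S$.
The result is a function $g(q_i)$ with $\|g\|_{C^{r_i}}=O(\eps^{r_S-r_i})$.
Take $q_i^*=0$.
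By Taylor's formula, $(a-a(0))(g-g(0))$ differs from a polynomial by at most $M\|a\|_{C^{r_i}}\|g\|_{C^{r_i}}(|x|^{r_i+1}+|x|^{2r_i})$.
Testing this in the remaining variable gives $O(\eps^{r_S+1})$.
\end{proof}

Let $\langle\cdot,\cdot\rangle$ be the bilinear extension of the inner product of $\mathcal H$. We put
\[
 v_i=\xi_i^T\sigma(q_i^*)\,,\qquad w_i=\xi_i^T[\sigma]_i\,,\qquad v_S=\sum_{i\in S}v_i\,,\qquad R_S=[\rho]_S\,.
\]
Both $v_i$ and $w_i$ depend only on $\xi_i$ and take values in $\mathcal H$ or its complexification.
The covariance enters through the quadratic form
\[
 Q_S(\xi)=\langle v_S,v_S\rangle=\sum_{i,k\in S}\xi_i\cdot\Gamma(q_i^*,q_k^*)\,\xi_k\,.
\]
Products of distributions in different variables are understood as tensor products.

\begin{proposition}\label{prop:recursion}
If the noise is non-degenerate at $q^*$, then for every non-empty $S$,
\begin{multline}\label{recursion}
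 Q_SR_S+\sum_{i\in S}\langle w_i,v_i+2v_{S\setminus i}\rangle R_{S\setminus i}\\
 +2\sum_{\{i,k\}\subset S}\langle w_i,w_k\rangle R_{S\setminus\{i,k\}}=O(\eps^{|S|s+1})\,.
\end{multline}
\end{proposition}

\begin{proof}
Write $X_l\rho=\sum_kg_{l,k}$ with $g_{l,k}=\dv_k(\sigma_l(q_k)\rho)$.
This function has exponent $s-1$ in $q_k$ and $s$ in the other variables.
Let $j_S=-\ii\eps\,([X_l\rho]_S)_l$.
The terms with $k\notin S$ contribute $O(\eps^{|S|s+1})$ to $j_S$, and Lemma~\ref{lem:leibniz} applies to the others. Thus
\begin{align}\label{j}
 j_S=v_SR_S+\sum_{k\in S}w_kR_{S\setminus k}+O(\eps^{|S|s+1})\,.
\end{align}
Now apply $-2\eps^2[\,\cdot\,]_S$ to \eqref{FP}.
The right-hand side becomes $O(\eps^{|S|s+1})$, and so do the terms $\dv_i(\sigma_l(q_i)g_{l,k})$ with $i\notin S$.
For $i\in S$ we apply Lemma~\ref{lem:leibniz} to $\sigma_l(q_i)g_{l,k}$, with $r_S\ge|S|s-1$. We obtain
\[
 \langle v_S,j_S\rangle+\sum_{i\in S}\langle w_i,j_{S\setminus i}\rangle=O(\eps^{|S|s+1})\,.
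\]
The sums over $l$ converge because $\|\sigma\|_s<\infty$.
Inserting \eqref{j} and using $w_i=O(\eps^s)$ gives \eqref{recursion}.
\end{proof}

The kernel, the momenta, the initial law and the time enter \eqref{recursion} only through $\rho$ and the size of the error.

\section{Identifying the Spatial Correlation of the Noise}\label{sec:ident}

In this section $n\in\{2,3\}$, $n\le N$, and $S=\{1,\dots,n\}$.

\subsection{The Rank of a Distribution}

A complex tensor with $n$ indices is a \emph{slice} if it is the product of a function of one index and a function of the others.
Its \emph{slice rank} is the least number of slices whose sum it is.
For $n=2$ this is the matrix rank.
We need two facts \cite{Tao16,BCC+17}.
First, a diagonal tensor with $m$ non-zero entries has slice rank $m$.
Second, the tensors of a given size with slice rank at most $r$ form an algebraic cone.
Indeed, they are the multilinear forms that vanish on a product of subspaces whose codimensions add up to at most $r$, and Grassmannians are complete varieties.

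For $u\in\mathcal D'(\Omega^n)$ and a finite family $\varphi=(\varphi_a)$ of test functions on $\Omega$, let $\mathsf T_\varphi(u)$ be the tensor with entries $u(\varphi_{a_1}\otimes\dots\otimes\varphi_{a_n})$.
The \emph{rank} of $u$ is the supremum over $\varphi$ of the slice rank of $\mathsf T_\varphi(u)$.
It is subadditive, and a limit of distributions of rank at most $r$ has rank at most $r$.

\begin{corollary}\label{cor:rank}
If the noise is non-degenerate at $q^*$, then $Q_SR_S$ is the sum of a term $O(\eps^{ns+1})$ and a distribution of rank at most $J+2d+2$ if $n=2$, and at most $6d+6$ if $n=3$.
\end{corollary}

\begin{proof}
Each $v_k$ is linear in the $d$ coordinates of $\xi_k$.
So each term in the first sum of \eqref{recursion} is a sum of $1+(n-1)d$ slices.
For $n=2$ the second sum has rank at most $J$.
For $n=3$ it consists of three slices, whatever the value of $J$.
\end{proof}

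\begin{lemma}\label{lem:pole}
Let $Q$ be a positive definite quadratic form on $(\R^d)^n$.
Let $P$ and $D$ be polynomials not divisible by $Q$, where $D$ has no zero in $\Omega^n$.
Then $f=P/(QD)$ has infinite rank on $\Omega^n$.
\end{lemma}

\begin{proof}
Suppose that the rank is less than $m$.
For points $\zeta^1,\dots,\zeta^m\in(\mathbb C^d)^n$, consider the tensor
\begin{align}\label{values}
 \big(f(\zeta_1^{a_1},\dots,\zeta_n^{a_n})\big)_{1\le a_1,\dots,a_n\le m}\,.
\end{align}
Using approximate identities, we see that it has slice rank less than $m$ when all the points lie in $\Omega^n$.
This condition is algebraic, so it holds for all complex points at which the denominators do not vanish.

Since $nd\ge3$, the form $Q$ and the quadric $\mathcal Z=\{Q=0\}\subset(\mathbb C^d)^n$ are irreducible.
Hence $PD$ does not vanish identically on $\mathcal Z$.
The form $Q$ is non-zero on each of the $n$ blocks, so $\mathcal Z$ projects onto the product of any $n-1$ blocks.
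If the indices $a_1,\dots,a_n$ are not all equal, the map $(\zeta^a)_a\mapsto(\zeta_1^{a_1},\dots,\zeta_n^{a_n})$ therefore sends $\mathcal Z^m$ onto $(\mathbb C^d)^n$.
As $\mathcal Z^m$ is irreducible, we can choose non-zero $\zeta^a\in\mathcal Z$ such that $PD\ne0$ at each $\zeta^a$ and $QD\ne0$ at each of these mixed points.

Now move each $\zeta^a$ slightly, so that $Q(\zeta^a)=\tau\ne0$.
Multiply \eqref{values} by $\tau$ and let $\tau\to0$.
The limit is a diagonal tensor with $m$ non-zero entries, which is a contradiction.
\end{proof}

\subsection{Rough Noise}

To use Lemma~\ref{lem:pole}, we need scales at which the magnified density is non-trivial and known.

\begin{definition}\label{def:rough}
A noise of class $C^s$ is \emph{rough} if there is $\nu\in(s,s+\frac13)$ with the following property.
For all distinct $x_1,x_2,x_3\in\mathbb Q^d$ and all $\omega_1,\omega_2,\omega_3\in\mathcal H$, there is a sequence $\eps_k\to0$ along which
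\[
 \eps^{-\nu}[\sigma]_{x_i}\to e_1\otimes\omega_i\,,\qquad i=1,2,3\,.
\]
The limits are constant functions on $\Omega$, and the convergence is in the norm of $\mathbb C^d\otimes\mathcal H$ on each test function.
\end{definition}

\begin{lemma}\label{lem:typical}
Let $J\ge2dN$.
The noises that are rough and non-degenerate contain a residual subset of $\mathcal X^s$.
A Mat\'ern perturbation is almost surely non-degenerate and rough with its own exponent $\nu$, and the sequences can be chosen with $\eps_k=4^{-k+o(k)}$.
For $J<\infty$, non-degeneracy is also residual in $C_b^\infty(\R^d,\R^d)^J$.
\end{lemma}

We prove this in Appendix~\ref{app:typical}.
The next proposition is the key step.

\begin{proposition}\label{prop:key}
Let $\sigma$ be rough and non-degenerate with $J\ge2dN$, and let $q^*\in\mathcal M$ be a rational point with $\rho(q^*)>0$.
\begin{enumerate}[(i)]
\item Along one of the sequences of Definition~\ref{def:rough}, $\eps^{-n\nu}R_S$ converges to a function $f$ such that $\Pi f$ has infinite rank for every polynomial $\Pi$ not divisible by $Q_S$.
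\item If $\Pi$ is a polynomial and $\Pi R_S$ is the sum of a family of bounded rank and a term $O(\eps^{ns+1})$, then $Q_S$ divides $\Pi$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathcal V_i\subset\mathcal H$ be the range of the linear map $\xi_i\mapsto v_i$.
By non-degeneracy these spaces have dimension $d$ and their sum is direct.
We will choose $\omega_i\perp\mathcal V_i$.
Along the corresponding sequence, $\eps^{-\nu}w_i\to\xi_i^1\omega_i$, where $\xi_i^1$ is the first coordinate of $\xi_i$.

For $S'\subset S$, divide \eqref{recursion} for $S'$ by $\eps^{|S'|\nu}$.
The error tends to zero because $3(\nu-s)<1$, and $Q_{S'}$ does not vanish on $\Omega^{S'}$.
By induction on $|S'|$, the distributions $\eps^{-|S'|\nu}R_{S'}$ converge to functions $f_{S'}$ that solve the limiting recursion.
Since $\langle\omega_i,v_i\rangle=0$, we find
\[
 f_\emptyset=\rho(q^*)\,,\qquad f_{\{i\}}=0\,,\qquad
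 f_{\{i,k\}}=-2\rho(q^*)\,\frac{\xi_i^1\xi_k^1\,\langle\omega_i,\omega_k\rangle}{Q_{\{i,k\}}}\,.
\]
For $n=2$, let $\omega_1=\omega_2$ be a unit vector orthogonal to $\mathcal V_1+\mathcal V_2$.
For $n=3$, let $\omega_2=\omega_3$ be a unit vector orthogonal to $\mathcal V_1+\mathcal V_2+\mathcal V_3$, and let $\omega_1\ne0$ be a vector of that sum which is orthogonal to $\mathcal V_1+\mathcal V_3$.
In this case $f_{\{1,2\}}=f_{\{1,3\}}=0$, and
\[
 f_S=4\rho(q^*)\,\frac{\xi_1^1\xi_2^1\xi_3^1\,\langle\omega_1,v_2\rangle}{Q_{\{2,3\}}\,Q_S}\,.
\]
In both cases the numerator of $f=f_S$ is a non-zero product of linear forms.
Since $Q_S$ is irreducible, Lemma~\ref{lem:pole} gives (i).
Under the hypothesis of (ii), $\Pi f$ is a limit of distributions of bounded rank, so (ii) follows from (i).
\end{proof}

\subsection{Uniqueness}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal R$ be the set of rough non-degenerate noises.
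Part (a) is contained in Lemma~\ref{lem:typical}.

For (b), take $n=2$ if $J'<\infty$ and $n=3$ otherwise.
By Lemma~\ref{lem:basic} and Proposition~\ref{prop:reg}, the set where $\rho>0$ and $\sigma'$ is non-degenerate is open and dense in $\mathcal M$.
Let $q^*$ be a rational point of this set.
The two models have the same $R_S$.
Corollary~\ref{cor:rank} for the second model shows that $\Pi=Q_S'$ satisfies the hypothesis of Proposition~\ref{prop:key}(ii).
Hence $Q_S'$ is a multiple of $Q_S$.

Put $c(x)=\tr\Gamma'(x,x)/\tr\Gamma(x,x)$.
We have shown that $c(x)=c(y)$ and $\Gamma'(x,y)=c(x)\Gamma(x,y)$ for a dense set of pairs $(x,y)$.
By continuity, $c$ is constant and $\Gamma'=c\,\Gamma$.
The constant is positive because $\sigma'\ne0$.

For (c), let $P_t$ be the transition semigroup of passive landmarks.
Its generator is $L=\frac12\sum_lV_l^2$ with $V_l=\sum_i\sigma_l(q_i)\cdot\nabla_i$.
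The coefficients of $L$ are linear in $\Gamma$ and its first derivatives, so $L'=cL$ and
\begin{align}\label{same}
 P_{T+t}f(q_0)=P_{cT'+t}f(q_0')\qquad\text{for }t\ge0\,,\ f\in C_c^\infty(\R^{dN})\,.
\end{align}
We claim that $P_tf(q)$ is analytic in $t>0$ for each $q\in\mathcal M$.
By the moment bounds for the derivatives of a stochastic flow and its inverse \cite[Ch.~4]{Kun90}, $P_t$ is a strongly continuous semigroup on $L^2(\R^{dN})$ that preserves $H^2$.
So $H^2$ is a core, and on it
\[
 (Lf,f)_{L^2}=-\frac12\sum_l\|V_lf\|_{L^2}^2-\frac12\sum_l\big(V_lf,(\dv V_l)f\big)_{L^2}\,.
\]
The numerical range of $L$ thus lies in a sector, and the semigroup is holomorphic.
Since $L$ is elliptic on $\mathcal M$, interior $L^p$ estimates show that evaluation at $q$ is continuous on the domain of a high power of $L$. This proves the claim.

Exchanging the two sides of \eqref{same} if necessary, assume that $\tau=cT'-T\ge0$.
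Continuing \eqref{same} down to $t=-T$ gives $f(q_0)=P_\tau f(q_0')$ for all $f$.
For $\tau>0$ the law $P_\tau(q_0',\cdot)$ has a density, by Proposition~\ref{prop:reg}.
Hence $\tau=0$ and $q_0'=q_0$.
\end{proof}

\subsection{Stability}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Fix an inner product on quadratic forms, and write $Q_S'=cQ_S+\delta\tilde Q$, where $\delta\ge0$ and $\tilde Q$ is a unit form orthogonal to $Q_S$.
We have to bound $\delta$.
Let $r$ be the sum of the bounds in Corollary~\ref{cor:rank} for the two models.
Let $f$ be the limit in Proposition~\ref{prop:key}(i), along a sequence $\eps_k=4^{-k+o(k)}$.

Each $\tilde Qf$ has infinite rank, and the possible $\tilde Q$ form a compact set.
So there is one finite family $\varphi$ such that $\mathsf T_\varphi(\tilde Qf)$ is at distance at least $2\kappa>0$ from the cone of slice rank at most $r$, for all $\tilde Q$.
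For large $k$, the tensor $\mathsf T_\varphi(\delta\tilde QR_S)$ is then at distance at least $\kappa\delta\eps_k^{n\nu}$ from that cone.

Put $\eta=\|\rho-\rho'\|_{L^\infty(B)}$.
The identity
\[
 \delta\tilde QR_S=Q_S'R_S'-cQ_SR_S+Q_S'(R_S-R_S')
\]
and Corollary~\ref{cor:rank} bound the same distance by $M(\eps_k^{ns+1}+\eta)$.
The constants in Lemma~\ref{lem:basic} and Appendix~\ref{app:reg}, and hence $M$, depend on the second model only as stated.
Thus
\[
 \delta\le M\eps_k^{-n\nu}(\eps_k^{ns+1}+\eta)
\]
for large $k$.
If $\eta=0$, let $k\to\infty$.
For small $\eta>0$, choose $k$ so that $4^{-k(ns+1)}$ is comparable to $\eta$.
For $\eta$ bounded below the estimate is immediate, since $\delta$ is bounded.
\end{proof}

\section{Smooth Noise Fields}\label{sec:smooth}

A Baire argument in $C_b^\infty$ produces a competing noise that may be far less regular than the noise it imitates, so Theorem~\ref{thm:main} does not apply directly.
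We will show that, for passive landmarks, the competitor inherits regularity from the density.

In this section $N=n=2$, $q=(x,y)$ and $Q=Q_{\{1,2\}}$.
Let $s_0=d+\frac{11}2$, and let $s>d+19$ be a non-integer.
Until the proof of Theorem~\ref{thm:smooth}, we fix a passive model whose noise is of class $C^s$, rough and non-degenerate, with $J\ge4d$.
A \emph{box} is a product $U\times V$ of open balls in $\R^d$.
A differential operator on a box is \emph{separable of class $C^r$} if each coefficient is a finite sum of products $a(x)b(y)$ of $C^r$ functions.

\begin{lemma}\label{lem:separable}
Let $P$ be a separable operator of class $C^{s-6}$ and of order $k\le6$, on a box where $\rho>0$.
Suppose that $P\rho=0$, or that $k=6$ and $P\rho$ is locally in $\mathcal C^{s-2}_\mix$.
Then $Q$ divides the order $k$ symbol of $P$ at every rational point of the box.
\end{lemma}

\begin{proof}
Take the rational point as origin, cut $\rho$ off near it, and put $r=s-6$, so that $3r\ge2s+1$.
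We drop the subscript $S$.
Let $g\in\mathcal C^r_\mix$, and let $a\in C^r$ have Taylor polynomial $a_0$.
Write $g=g_0+g_1$, where $g_0$ is the Taylor polynomial of $g$ in $x$, with coefficients that depend on $y$.
Then $[(a-a_0)g_0]$ has bounded rank.
After testing in $y$, the function $g_1$ is bounded by $M\eps^r|x|^r$.
Since $|a-a_0|\le M|x|^r$, we get $[(a-a_0)g_1]=O(\eps^{3r})$.

We apply this in $x$ and then in $y$ to each term $a(x)b(y)\partial^\gamma\rho$ of $P\rho$.
Up to bounded rank and $O(\eps^{2s+1})$, the coefficients may thus be replaced by their Taylor polynomials.
Now $[\partial^\gamma\rho]=O(\eps^{2s-|\gamma|})$, and multiplication by a monomial of degree $j$ acts on $[\,\cdot\,]$ as $\eps^j$ times a derivative.
Hence, up to bounded rank and $O(\eps^{2s+1})$,
\[
 \eps^k[P\rho]=P_k(\ii\xi)\,[\rho]\,,
\]
where $P_k$ is the order $k$ symbol at the origin.
The left-hand side is $O(\eps^{2s+2})$ by hypothesis, so Proposition~\ref{prop:key}(ii) applies.
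\end{proof}

\begin{proposition}\label{prop:rough-competitor}
Suppose that a second passive model, with finitely many fields of class $C^{s_0}$, has the same final law.
Then $A'(q)$ is a multiple of $A(q)$ at every $q\in\mathcal M$ where $\sigma'$ is non-degenerate.
\end{proposition}

\begin{proof}
By continuity, it suffices to find one such point in each box $U\times V$ on which $\rho>0$ and $\sigma'$ is non-degenerate.
There the second density solves
\[
 \partial_t\rho'=\mathcal P'\rho'\,,\qquad \mathcal P'=L_1+L_2+\sum_lY_{l,1}Y_{l,2}\,,
\]
and $\rho'=\rho$ at time $T'$.
Each $Y_{l,i}$ has the form $f\mapsto\dv_i(\tau f)$ for a vector field $\tau$.
We choose a representation of the last sum with the fewest terms, so that the $Y_{l,1}$ are linearly independent on $U$ and the $Y_{l,2}$ on $V$.
Let $E_1,\dots,E_m$ be the operators $\partial_x^\alpha$ with $|\alpha|\le2$ and $\partial_x^\beta Y_{l,2}$ with $|\beta|\le1$.
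They are linearly independent, and at time $T'$,
\begin{align}\label{linear}
 \sum_af_a(x)\,(E_a\rho)(x,y)=(\partial_t\rho'-L_2\rho)(x,y)\,,
\end{align}
where the $f_a$ are the coefficients of $L_1$ and of the $Y_{l,1}$.

\emph{Step 1. For $x$ in a dense open set $U^*\subset U$, the functions $(E_a\rho)(x,\cdot)$ are linearly independent on $V$.}
Otherwise they are dependent for all $x$ in an open set.
Take a point of that set where their rank is largest, and apply Cramer's rule at finitely many values of $y$.
Near this point we obtain a relation $\sum_ag_a(x)E_a\rho=0$ with $g\in C^{s-2}$ nowhere zero.
In terms of a basis $\tilde g_b$ of the span of the $g_a$, it reads
\[
 \sum_{b,\gamma}k_{b\gamma}(y)\,\tilde g_b(x)\,\partial^\gamma\rho(x,y)=0\,.
\]
Here $|\gamma|\le2$, no term has two derivatives in $y$, and $k$ is continuous and not identically zero.
So for $y$ in an open set, the functions $\tilde g_b\,\partial^\gamma\rho(\cdot,y)$ are linearly dependent.
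The same argument in $y$ replaces $k$ by a nowhere zero function of class $C^{s-2}$ on a smaller ball.
We have found a non-zero separable operator of class $C^{s-2}$ and of order at most two that annihilates $\rho$ and has no second derivatives in $y$.
The positive definite form $Q$ cannot divide its leading symbol where that symbol is non-zero.
This contradicts Lemma~\ref{lem:separable}.

\emph{Step 2. The coefficients of $\mathcal P'$ are $C^{s-2}$ on a smaller box.}
We argue as in the reconstruction of coefficients from several solutions in \cite{BU13}.
Let $U_r$ be the open set of points of $U$ near which all $f_a$ are $C^r$.
Define $V_r$ in the same way for $L_2$ and the $Y_{l,2}$.
Suppose that both sets are dense, where $r\le s-4$ is positive and not an integer.
By interior Schauder estimates, $\partial_t\rho'$ is $C^{r+2}$ in space on $U_r\times V_r$.
For $x\in U^*\cap U_r$, choose $y_1,\dots,y_m\in V_r$ such that the matrix $((E_a\rho)(x,y_j))$ is invertible.
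This matrix and the functions $(L_2\rho)(\cdot,y_j)$ are $C^{s-2}$ in $x$.
Solving \eqref{linear} shows that $x\in U_{r+2}$.
So $U_{r+2}$ is dense, and by symmetry so is $V_{r+2}$.
Starting from the $r\in(0,2)$ for which $s-r$ is an even integer, we reach $r=s-2$.

\emph{Step 3.}
On the smaller box, $\mathcal P'$ is a landmark operator of class $s-2$.
Proposition~\ref{prop:reg} shows that $(\mathcal P')^3\rho=\partial_t^3\rho'$ is locally in $\mathcal C^{s-2}_\mix$.
The operator $(\mathcal P')^3$ is separable of class $C^{s-6}$ and of order six.
By Lemma~\ref{lem:separable}, $Q$ divides $(Q')^3$ at each rational point.
As $Q$ is irreducible, $Q'$ is a multiple of $Q$ there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
For an integer $m$ and a rational $q^*\in\mathcal M$, let $\mathcal B_{m,q^*}$ be the set of noises $\sigma\in(C_b^3)^J$ that admit a competitor of the following kind.
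There are a noise $\sigma'$ with $m$ fields and $\|\sigma'\|_{s_0}\le m$, times $T,T'\in[1/m,m]$, and templates $q_0,q_0'$ of norm at most $m$ and at distance at least $1/m$ from the diagonal, such that the passive final laws agree and
\[
 A'(q^*)\ge1/m\,,\qquad|A(q^*)\wedge A'(q^*)|\ge1/m\,.
\]
The wedge product is taken in the vector space of matrices, so it vanishes exactly on proportional pairs.
The set $\mathcal B_{m,q^*}$ is closed in $(C_b^3)^J$, by the Arzel\`a--Ascoli theorem and the continuous dependence of stochastic differential equations on their data.

Suppose that its intersection with $(C_b^\infty)^J$ has an interior point $\bar\sigma$.
Then for some $k\ge3$ and $\eta>0$, it contains all smooth noises within $\eta$ of $\bar\sigma$ in $C_b^k$.
Take a non-integer $s>\max(k,d+19)$.
By Lemma~\ref{lem:typical} with small $\lambda_l$, there is a rough non-degenerate $C^s$ noise $\sigma$ within $\eta/2$ of $\bar\sigma$ in $C_b^k$.
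Its mollifications converge to it in $C_b^k$, so $\sigma\in\mathcal B_{m,q^*}$.
This contradicts Proposition~\ref{prop:rough-competitor}.

The non-degenerate smooth noises outside all the $\mathcal B_{m,q^*}$ therefore form a residual set.
For such a noise, any second model as in the theorem has $A'$ proportional to $A$ on a dense set.
We conclude as in the proof of Theorem~\ref{thm:main}(b) and (c).
\end{proof}

\section{A Single Landmark}\label{sec:one}

One landmark fails because a density on $\R^d$ has many symmetries.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
By Proposition~\ref{prop:reg}, $\rho$ is locally $C^s$.
Choose a closed ball $B\not\ni q_0$ on which $\rho>0$.
By the theorem of Dacorogna and Moser \cite{DM90}, there is a $C^{s+1}$ diffeomorphism $\kappa$ of $B$ whose Jacobian is a constant multiple of $\rho$.
Let $x^*$ be an interior point of $B$.
Since $d\ge2$, there is a smooth volume-preserving diffeomorphism $\vartheta$, supported in the interior of $B$, that fixes $\kappa(x^*)$ and whose derivative there has an eigenvalue larger than one.
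The map $\psi=\kappa^{-1}\circ\vartheta\circ\kappa$, extended by the identity, fixes $q_0$ and preserves the final law.

Put $\sigma_l'=(D\psi\,\sigma_l)\circ\psi^{-1}$.
This is a non-degenerate noise of class $C^s$.
By the Stratonovich chain rule, $\psi(q(t))$ is the passive landmark driven by $\sigma'$, so the final laws agree.
Outside $B$ the two noises coincide, so $\Gamma'=c\,\Gamma$ would force $c=1$.
But $\Gamma'(x^*,x^*)=D\psi(x^*)\Gamma(x^*,x^*)D\psi(x^*)^T$, and a matrix with an eigenvalue larger than one preserves no positive definite form.
\end{proof}

\section{Discussion and Outlook}

We have shown that, for generic non-degenerate noise with enough fields, the final positions of two or three landmarks determine the spatial correlation of the noise up to its overall intensity.
The reason is the feature that distinguishes \eqref{sde} from models with independent forcing: all landmarks feel the same fields, each at its own position.
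This gives the Fokker-Planck equation the low-rank structure \eqref{recursion}.
The argument never solves the equation backwards in time, which is why the initial law plays no role and why the stability is of H\"older type.

The results are generic, and they do not decide the question for a prescribed analytic noise.
In particular, they cover arbitrarily small perturbations of the Gaussian arrays of \cite{AHS19}, with at least $2dN$ fields, but not the arrays themselves.
They do not cover divergence-free noise either, since the terms $w_i$ then vanish.
The information that we use sits at small scales, and the exponent in Theorem~\ref{thm:stable} is less than $1/(ns+1)$.
We make no claim about the sample sizes needed in practice.

Three further questions are left open.
We do not know whether two landmarks suffice against competitors with infinitely many fields.
We have not extended Theorem~\ref{thm:smooth} to landmarks with momentum, because the hidden flux in \eqref{FP} removes the gain of regularity in Step 2 of Proposition~\ref{prop:rough-competitor}.
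Finally, once the covariance is known, it would be of interest to recover the initial momentum and the kernel from the same data.

\appendix

\section{Mixed Regularity}\label{app:reg}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
We add time as a further variable with exponent $r_0$, and keep the notation $\mathcal C^{\mathbf r}$.
The estimate \eqref{product} is unchanged.
Let $\mathcal P_0=\frac12A(q^*):\nabla^2$ be the frozen principal part, and let $\mathcal G=(1+\partial_t-\mathcal P_0)^{-1}$.

On the dyadic block with index $\mathbf j$, the symbol of $1+\partial_t-\mathcal P_0$ has modulus comparable to $\mu=2^{j_0}+\sum_i4^{j_i}$.
After each variable of the block is rescaled to unit size, all derivatives of the symbol are $O(\mu)$.
The convolution kernel of $\mathcal G$ on this block therefore has $L^1$ norm $O(1/\mu)$. Hence
\begin{align}\label{G}
 \mathcal G:\mathcal C^{\mathbf r}\to\mathcal C^{\mathbf r+\boldsymbol\gamma}\qquad\text{if }\ \boldsymbol\gamma\ge0\ \text{ and }\ 2\gamma_0+\gamma_1+\dots+\gamma_N\le2\,.
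\end{align}

Fix the level $n$ and the number $j$ of time derivatives.
Choose a finite chain of exponents from $(0,-d,\dots,-d)$ to $(j+1,s,\dots,s)$, in which each step raises one entry by at most $\frac12$.
Each step will use one further level of \eqref{hierarchy}, so only finitely many levels are involved.

Change variables by $(t,q)\mapsto(T+\lambda^2t,q^*+\lambda q)$.
On balls of radius two, the coefficients of $L_i$ and $Y_{l,i}$ then differ from those of their frozen principal parts by $O(\lambda)$, in the respective H\"older norms.
We multiply these differences by cutoffs in $q_i$ that equal one on the unit ball.
This extends $\mathcal P^{(n)}$ from the unit cylinder to an operator $\mathcal P_0+\mathcal E$ on the whole space, with $\mathcal E=\sum_{i\le k}\mathcal E_{ik}$.
By \eqref{product}, the operator
\[
 \mathcal E_{ik}:\mathcal C^{\mathbf r}\to\mathcal C^{\mathbf r-\mathbf e_i-\mathbf e_k}
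\]
has norm $O(\lambda)$ whenever all spatial exponents lie in $[-d,s]$.
The most restrictive case is a $C^{s-2}$ coefficient acting on the exponent $-d-2$, which is allowed because $s>d+4$.
By \eqref{G}, we can fix $\lambda$ so that $\mathcal G\mathcal E$ has norm at most $\frac12$ on every space of the chain, at every level involved.

Measures with locally bounded mass belong locally to the first space of the chain, by Bernstein's inequality.
Suppose that $u=u^{(n)}$ and $u^{(n+1)}$ are locally in $\mathcal C^{\mathbf r}$ on the unit cylinder, and let $\mathbf r'$ be the next exponent.
For a smooth cutoff $\chi$ supported in the cylinder,
\begin{align}\label{fixed}
 \chi u=\mathcal G\mathcal E(\chi u)+\mathcal Gf\,,\qquad
 f=(\chi+\partial_t\chi)u-[\mathcal P^{(n)},\chi]u+\chi\mathcal D^{(n)}u^{(n+1)}\,.
\end{align}
The commutator $[L_i,\chi]$ is of first order in $q_i$, and its coefficients are sums of products of smooth functions and $C^{s-1}$ functions of $q_i$. Also
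\[
 [Y_{l,i}Y_{l,k},\chi]=Y_{l,i}[Y_{l,k},\chi]+[Y_{l,i},\chi]Y_{l,k}\,,
\]
where $[Y_{l,k},\chi]$ multiplies by products of smooth functions and $C^s$ functions of $q_k$.
Thus $f\in\sum_i\mathcal C^{\mathbf r-\mathbf e_i}$, and \eqref{G} gives $\mathcal Gf\in\mathcal C^{\mathbf r'}$.
The Neumann series yields a solution of \eqref{fixed} in $\mathcal C^{\mathbf r'}$.
The solution in $\mathcal C^{\mathbf r}$ is unique, so $\chi u\in\mathcal C^{\mathbf r'}$.

At the end of the chain, $\partial_t^ju$ has time exponent one and may be restricted to $t=T$.
Weak continuity in $t$ identifies the restriction of $u$ with the given measure.
All constants depend only on the norms of the coefficients, the ellipticity at $q^*$, the size of the neighbourhood and the local masses.
\end{proof}

\section{Typical Noise Fields}\label{app:typical}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
Let $H^{-d}(\Omega)$ be the dual of $H_0^d(\Omega)$.

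\emph{Roughness is residual.}
Fix $\nu\in(s,s+\frac13)$, three distinct rational points $x_i$, finitely supported vectors $\omega_i$, and $\eta>0$.
Consider the set of $\sigma\in\mathcal X^s$ for which there is $\eps<\eta$ with
\[
 \|\eps^{-\nu}[\sigma]_{x_i}-e_1\otimes\omega_i\|_{H^{-d}(\Omega)}<\eta\,,\qquad i=1,2,3\,.
\]
This set is open.
To see that it is dense, take a smooth compactly supported $\sigma$ with finitely many non-zero fields, so that $\eps^{-\nu}[\sigma]_{x_i}\to0$.
Let $f$ be a real Schwartz function with $\hat f=1$ on $\Omega$, and add to $\sigma$ the noise
\[
 \eps^\nu\sum_{k=1}^3f\big((x-x_k)/\eps\big)\,e_1\otimes\omega_k\,,
\]
whose norm is $O(\eps^{\nu-s})$.
It contributes $\sum_ke^{\ii\xi\cdot(x_i-x_k)/\eps}e_1\otimes\omega_k$ to $\eps^{-\nu}[\sigma]_{x_i}$.
The terms with $k\ne i$ tend to zero weakly in $L^2(\Omega)$, and hence in the norm of $H^{-d}(\Omega)$.
So the set is dense.
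A countable intersection of such sets consists of rough noises.

\emph{Mat\'ern perturbations are rough.}
Since $s<\nu$, the $C^s$ norms of $Z_l$ on unit balls have finite second moments, by Kolmogorov's criterion.
By stationarity, $\|\sigma\|_s<\infty$ almost surely and the $Z_l$ grow at most polynomially.
Lemma~\ref{lem:leibniz} then gives, almost surely,
\[
 [\sigma]_x=e^{-|x|^2}\big(\lambda_l[Z_l]_x\big)_l+O(\eps^{s+1})\,.
\]
For one scalar component $Z$ and test functions $\varphi,\psi$ on $\Omega$,
\[
 \eps^{-2\nu}\,\E\Big[[Z]_x(\varphi)\,\overline{[Z]_{x'}(\psi)}\Big]
 =(2\pi)^{2d}\int_\Omega\frac{\varphi(\xi)\overline{\psi(\xi)}\,e^{\ii\xi\cdot(x-x')/\eps}}{(\eps^2+|\xi|^2)^{\nu+d/2}}\,d\xi\,.
\]
The expectation without the conjugate vanishes, because $\Omega\cap(-\Omega)=\emptyset$.
By the Riemann--Lebesgue lemma, the three distributions $\eps^{-\nu}[Z]_{x_i}$ converge in finite-dimensional law to independent complex white noises with a positive weight.
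The embedding $H_0^d(\Omega)\subset L^2(\Omega)$ is Hilbert--Schmidt and $\sum_l\lambda_l^2<\infty$.
So the triple $(\eps^{-\nu}\lambda_l[Z_l]_{x_i})_{l,i}$ converges in law in the Hilbert space $H^{-d}(\Omega;\mathbb C^d\otimes\mathcal H)^3$.
The limit is a non-degenerate Gaussian measure and has full support.

For $\eps=4^{-j}$ these triples are independent in $j$, since the frequency bands $\pm4^j\Omega$ are disjoint.
Each open ball is visited at scale $4^{-j}$ with a probability bounded below for large $j$.
By the Borel--Cantelli lemma, it is almost surely visited for some $j\in[k,k+\sqrt k]$, for all large $k$.
We apply this to a countable base of balls and to all rational triples of points.
For any given limit, letting the radii shrink slowly with $k$ yields a sequence $\eps_k=4^{-k+o(k)}$ as required.

\emph{Non-degeneracy.}
Cover $\mathcal M$ by countably many products $B_1\times\dots\times B_N$ of disjoint closed balls.
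Non-degeneracy on one such product is an open condition.
Choose $\chi_i\in C_c^\infty$ equal to one on $B_i$ and to zero on the other balls.
Let $\Sigma(q)$ be the $dN\times2dN$ matrix of the values of the first $2dN$ fields at the landmarks.
Adding constant vectors times the $\chi_i$ to these fields replaces $\Sigma(q)$ by $\Sigma(q)+\Xi$ on the product, where $\Xi$ is an arbitrary constant matrix.
The matrices of rank less than $dN$ form finitely many manifolds of codimension at least $dN+1$, while $q$ has only $dN$ coordinates.
So for almost every $\Xi$, the matrix $\Sigma(q)+\Xi$ has full rank on the whole product.
This proves density, both in $\mathcal X^s$ and in $(C_b^\infty)^J$.
For \eqref{matern}, these perturbations correspond to shifts of the $Z_l$ by smooth compactly supported functions, which preserve null sets by the Cameron--Martin theorem.
Fubini's theorem then gives non-degeneracy almost surely.
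\end{proof}

\end{document}
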